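\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Ben}{\mathrm{Ben}_T}
\newcommand{\Pot}{\mathrm{Pot}_T}
\newcommand{\Ropt}{\mathcal{R}^{*}}
\newcommand{\Rrcd}{\mathcal{R}^{\mathrm{RCD}}}

\title{\LARGE\bf Multi-resource allocation in open multi-agent systems:\\ the price of nonnegativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of $m$ resources among $n$ agents that hold nonnegative amounts, meet in uniformly random pairs, and are replaced at random, with $\rho$ replacements per meeting on average. Demands are equal to one, and the costs are $\beta$-smooth with condition number $\kappa$ and zero gradient at the origin. For $m=1$, Vizuete et al.\ bounded the dynamical regret per step of Random Coordinate Descent (RCD) by $O(\rho n\beta\kappa)$. Under their arrival and departure rules, we show that no pairwise algorithm extends this bound additively to coupled resources. For every fixed $\kappa\ge2$ and all $n,m\ge2$ and $\rho>0$, the best worst-case regret is of order $n\beta m\min\{1,\rho n,\rho\sqrt m\}$, and projected RCD attains it. For rare replacements and sufficiently large $n$ we also determine the dependence on $\kappa$. The worst-case regret of projected RCD is then $\Theta(\rho n\beta\kappa^2m^{3/2})$. That of the best pairwise algorithm with full information is $\Theta(\rho n\beta(\kappa m)^{3/2})$, provided $m\ge\kappa^\delta$ for a fixed $\delta>0$.
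\end{abstract}

\section{Introduction}

A group of $n$ agents has to share $m$ divisible resources. Agent $i$ brings a demand $d_i\in\R^m_{\ge0}$, is assigned a nonnegative vector $x_i$, and pays $f_i(x_i)$. The best assignment solves
\begin{equation}\label{eq:RA}
\min_{x_1,\dots,x_n\in\R^m_{\ge0}}\ f(x)=\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i ,
\end{equation}
with $\alpha$-strongly convex and $\beta$-smooth local costs. We write $\kappa=\beta/\alpha$. In an \emph{open} system \cite{HM}, agents leave and join while the problem is being solved, so an algorithm can only track the solution.

Vizuete, Monnoyer de Galland, Hendrickx, Frasca and Panteley \cite{source} proposed to measure this tracking by the \emph{dynamical regret}, which is the accumulated excess cost over the current optimum, and by the \emph{benefit}, which is the accumulated saving over not collaborating. They posed \eqref{eq:RA} for any number of resources and analyzed it for $m=1$, unit demands and a complete graph. With $\rho$ replacements per pairwise update on average, they bounded the asymptotic regret per step of the Random Coordinate Descent algorithm (RCD) of \cite{Necoara} by
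\begin{equation}\label{eq:source}
\rho(n-1)\beta\,\frac{5\kappa-3}{2}.
\end{equation}
They left open lower bounds, the corresponding bound on the benefit, more general settings, and whether another algorithm does better. If each cost is a sum of $m$ one-dimensional costs, then \eqref{eq:source} applies to each resource and gives $O(\rho n\beta\kappa m)$. Since the contraction rate of RCD in \cite{Necoara} does not depend on $m$, one might expect the same bound for all costs.

Earlier work does not decide this, because with coupled resources the sign constraints become active. Vector states in open systems are treated in \cite{TAC}, but without sign constraints and in terms of the distance to the minimizer. The recent work \cite{Doan} concerns scalar quadratic costs coupled in time. For closed systems with bound constraints and one coupling equation, Necoara and Patrascu \cite{NP} prove a contraction factor $1-\Theta(1/(\kappa n^2))$ for random pairs, which is $n$ times slower than without bounds. The faster rates of \cite{Ramesh} need a greedy choice of the pair. Algorithm-independent lower bounds for open systems are known for average consensus \cite{limits}, where they come from delays in the spread of information. We know of no published lower bound for the regret of \cite{source}.

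In this work we remove the restriction $m=1$ from the model of \cite{source} and show that the expected extension is false for every pairwise algorithm. For fixed $\kappa\ge2$, the optimal worst-case regret per step is of order
\[
n\beta m\,\min\{1,\ \rho n,\ \rho\sqrt m\},
\]
and projected RCD attains it (Corollary~\ref{cor:fixed}). For rare replacements it therefore grows as $m^{3/2}$ while $m\le n^2$, and it is quadratic in $n$ when $m\ge n^2$. The lower bound uses i.i.d.\ quadratic costs and holds for algorithms that know all current costs and states. It also limits the benefit on these instances. For rare replacements and large $n$ we then find the exponent of $\kappa$ (Corollary~\ref{cor:kappa}). It is $2$ for projected RCD as soon as $m\ge2$. It is $3/2$ for the best pairwise algorithm with full information, if $m$ is at least a fixed positive power of $\kappa$.

\section{Problem formulation}\label{sec:model}

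We write $\one$ for the all-ones vector of $\R^m$, $\norm\cdot$ for the Euclidean norm, and $x_{i,r}$ for the amount of resource $r$ held by agent $i$. Inequalities between vectors are entrywise. The letters $c,c'$ denote positive absolute constants, which we do not optimize.

\subsection{Open multi-resource allocation problem}

Throughout, $n\ge2$, $m\ge2$ and $\kappa\ge2$.

\begin{assumption}[Local costs]\label{ass:cost}
Each cost $f_i:\R^m_{\ge0}\to\R$ is continuously differentiable, $\alpha$-strongly convex and $\beta$-smooth, with $f_i(0)=0$ and $\nabla f_i(0)=0$.
\end{assumption}

In \cite{source} the costs are assumed to be minimal at the origin, and the proofs use this in the form $\nabla f_i(0)=0$. Assumption~\ref{ass:cost} implies $\frac\alpha2\norm y^2\le f_i(y)\le\frac\beta2\norm y^2$.

\begin{assumption}[Unit demands]
Every agent has demand $\one$, and $x_i^0=\one$ for all $i$.
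\end{assumption}

\begin{assumption}[Events]
At each step, independently of the past, a uniformly random pair of agents meets with probability $p\in(0,1)$. Otherwise a uniformly random agent is replaced. We set $\rho=(1-p)/p$.
\end{assumption}

The feasible set is $S_n=\{x\ge0:\sum_ix_i=n\one\}$. When agent $\ell$ is replaced, the newcomer takes its label and brings a new cost. The states follow the arrival and departure rules of \cite{source}:
\begin{equation}\label{eq:rule}
x_\ell^+=\one,\qquad x_i^+=\Big(1-\frac1n\Big)x_i+\frac1nx_\ell\quad(i\ne\ell).
\end{equation}
This map preserves $S_n$. In the upper bounds, new costs may depend arbitrarily on the past. In the lower bounds all costs, including the initial ones, are i.i.d.\ and independent of the events.

\subsection{Performance metrics}

Let $f^t$ be the total cost at time $t$, let $x^{*,t}$ be its minimizer on $S_n$, and let $x^s=(\one,\dots,\one)$ be the selfish allocation. With $C_t=f^t(x^t)-f^t(x^{*,t})$, the dynamical regret, the benefit and the potential benefit of \cite{source} are
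\[
\Reg=\sum_{t=1}^TC_t,\qquad\Ben=\sum_{t=1}^T\big(f^t(x^s)-f^t(x^t)\big),\qquad\Pot=\Reg+\Ben .
\]

\subsection{Pairwise algorithms and objective}

When $i$ and $j$ meet, a \emph{pairwise algorithm} splits $x_i+x_j$ into two nonnegative vectors and leaves the other allocations unchanged. It may be randomized and may use the entire history of the system, including all current costs. It does not know future events.

\emph{Projected RCD} sets $x_i^+=x_i-v$ and $x_j^+=x_j+v$, where
\begin{equation}\label{eq:RCD}
v=\arg\max_{-x_j\le y\le x_i}\ \ip{\nabla f_i(x_i)-\nabla f_j(x_j)}{y}-\beta\norm y^2 .
\end{equation}
Thus $v$ is $(\nabla f_i(x_i)-\nabla f_j(x_j))/(2\beta)$, clipped entrywise to $[-x_j,x_i]$. This is the step of \cite{NP} applied to each resource. For a single resource the clipping is inactive, and we recover the RCD step used in the proof of \cite[Prop.~1]{source}. Since clipping moves each entry towards zero, smoothness gives
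\begin{equation}\label{eq:descent}
f(x)-f(x^+)\ \ge\ \ip{\nabla f_i(x_i)-\nabla f_j(x_j)}{v}-\beta\norm v^2\ \ge\ \beta\norm v^2 .
\end{equation}

The \emph{worst-case regret} of an algorithm is the supremum of $\limsup_{T\to\infty}\E\Reg/T$ over all rules for assigning costs that satisfy Assumption~\ref{ass:cost}. We denote it by $\Rrcd$ for projected RCD, and we let $\Ropt$ be its infimum over all pairwise algorithms. Our objective is to find the order of these two quantities. Both are governed by
\[
\tau:=\min\{n,\ \kappa\sqrt m\}.
\]

\section{Upper bounds on the dynamical regret}

We begin with two lemmas. The first limits how concentrated an optimal allocation can be. The second shows that the sign constraints slow down RCD by at most this concentration.

\begin{lemma}\label{lem:peak}
Every entry of $x^{*,t}$ is at most $2\tau$.
\end{lemma}

\begin{proof}
We omit $t$. Entries are at most $n$, so it suffices to prove $\norm{x_i^*}\le2\kappa\sqrt m$ when $x_i^*\ne0$. The optimality conditions give $\lambda\in\R^m$ with $\nabla f_j(x_j^*)\ge\lambda$ and $\ip{\nabla f_j(x_j^*)-\lambda}{x_j^*}=0$ for all $j$. For $y\ge0$, convexity and $f_j\ge0$ yield
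\[
\tfrac\beta2\norm y^2\ge f_j(y)\ge\ip{\lambda}{y-x_j^*}.
\]
Averaging over $j$ gives $\ip{\lambda}{y-\one}\le\frac\beta2\norm y^2$. For $y=\one+\sqrt m\,x_i^*/\norm{x_i^*}$, this implies $\ip\lambda{x_i^*}\le2\beta\sqrt m\norm{x_i^*}$. We conclude using $\alpha\norm{x_i^*}^2\le\ip{\nabla f_i(x_i^*)}{x_i^*}=\ip\lambda{x_i^*}$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $F(x)=\sum_iF_i(x_i)$, where each $F_i$ is $\alpha'$-strongly convex and $\beta'$-smooth. Let $x,w\in S_n$, and suppose that all entries of $w$ are at most $M$. One step \eqref{eq:RCD} for $F$, with constant $\beta'$ and a uniformly random pair, satisfies
\[
\E F(x^+)\le F(x)-\frac{\alpha'}{\beta'(n-1)M}\big(F(x)-F(w)\big).
\]
\end{lemma}

\begin{proof}
Put $e=x-w$ and $\eta=\alpha'/(2\beta')$. Define trial transfers $v^{ij}\in\R^m$ by
\[
v^{ij}_r=\frac\eta M\,(x_{i,r}w_{j,r}-x_{j,r}w_{i,r})=\frac\eta M\,(e_{i,r}w_{j,r}-e_{j,r}w_{i,r}).
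\]
The first expression shows that $-x_j\le v^{ij}\le x_i$, so $v^{ij}$ is admissible in \eqref{eq:RCD}. Since $v^{ij}=-v^{ji}$ and $\sum_jv^{ij}=\frac{\eta n}Me_i$,
\[
\sum_{i<j}\ip{\nabla F_i(x_i)-\nabla F_j(x_j)}{v^{ij}}=\frac{\eta n}M\ip{\nabla F(x)}e .
\]
Lagrange's identity and $\sum_jw_{j,r}^2\le nM$ give $\sum_{i<j}\norm{v^{ij}}^2\le\frac{\eta^2n}M\norm e^2$. By \eqref{eq:RCD} and the first inequality of \eqref{eq:descent}, the expected decrease of $F$ is therefore at least
\[
\frac2{n(n-1)}\cdot\frac{\eta n}M\Big(\ip{\nabla F(x)}e-\frac{\alpha'}2\norm e^2\Big).
\]
By strong convexity, the bracket is at least $F(x)-F(w)$.
\end{proof}

For $F=f$ and $w=x^*$, the contraction factor is $1-1/(\kappa(n-1)M)$. It equals that of \cite{Necoara} when $M=1$ and has the order of that of \cite{NP} when $M=n$. The next statement is a vector version of \cite[Prop.~2]{source}.

\begin{proposition}\label{prop:rep}
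Let $x\in S_n$ and $\theta=\frac32\beta m$. After the replacement of a uniformly random agent, the new total cost $f^+$ satisfies $\E f^+(x^+)\le(1-\frac2n)f(x)+\theta$.
\end{proposition}

\begin{proof}
Let $y=(1-\frac1n)x+\frac1nx^s$. The newcomer pays at most $\beta m/2$, so
\[
f^+(x^+)\le\sum_{i=1}^nf_i\Big(y_i+\frac{x_\ell-\one}n\Big)-f_\ell(x_\ell)+\frac{\beta m}2 .
\]
We have $\E x_\ell=\one$, and $\E\norm{x_\ell-\one}^2\le nm$ because entries lie in $[0,n]$. By smoothness, the sum has mean at most $f(y)+\beta m/2$. By convexity, $f(y)\le(1-\frac1n)f(x)+\beta m/2$. Finally, $\E f_\ell(x_\ell)=f(x)/n$.
\end{proof}

\subsection{Projected RCD}

\begin{theorem}\label{thm:RCD}
In the setting of Section~\ref{sec:model}, $\Rrcd\le n\beta m\min\{1,\ 3\rho\kappa\tau\}$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:peak} and \ref{lem:rate} and Proposition~\ref{prop:rep} give
\[
\E f^{t+1}(x^{t+1})\le\E f^t(x^t)-\frac p{2n\kappa\tau}\,\E C_t+(1-p)\theta .
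\]
Summing over $t$ and using $f^t\ge0$ yields $\Rrcd\le2n\kappa\tau\rho\theta=3\rho n\beta m\kappa\tau$. Moreover, meetings do not increase the cost, and $f^0(x^0)\le n\beta m/2$. By Proposition~\ref{prop:rep} and induction, $\E C_t\le\E f^t(x^t)\le n\theta/2\le n\beta m$ for all $t$.
\end{proof}

\subsection{Guided RCD}

An algorithm that knows $x^{*,t}$ can save a factor $\sqrt\kappa$ in this bound. It keeps an internal reference point $z$ that drifts towards the optimum, and it ties $x$ to $z$ by a quadratic penalty. Improving the conditioning by such a penalty is the classical proximal-point device, used for instance in \cite{LMH}.

Let $\nu=1/(4(n-1)\tau)$ and $z^0=x^0$. At a replacement, \emph{guided RCD} applies \eqref{eq:rule} to $z$ as well as to $x$. At a meeting it first sets
\[
z^+=z+\frac\nu{\sqrt\kappa}\,(x^{*,t}-z).
\]
The two agents then make the step \eqref{eq:RCD} for $F(x)=f^t(x)+\frac\beta2\norm{x-z^+}^2$, with constant $2\beta$.

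\begin{theorem}\label{thm:guided}
In the setting of Section~\ref{sec:model}, the worst-case regret of guided RCD, and hence $\Ropt$, is at most $18\,\rho n\beta m\sqrt\kappa\,\tau$.
\end{theorem}

\begin{proof}
The point $z$ stays in $S_n$, and by Lemma~\ref{lem:peak} its entries never exceed $2\tau$. Omitting $t$, put
\[
Z=f(z)-f(x^*),\qquad H=f(x)+\tfrac\beta2\norm{x-z}^2,\qquad V=H+2\sqrt\kappa\,f(z).
\]
Consider a meeting. Convexity gives $f(z^+)\le f(z)-\nu Z/\sqrt\kappa$. Lemma~\ref{lem:rate}, with $\alpha'=\beta$, $\beta'=2\beta$, $w=z^+$ and $M=2\tau$, gives
\[
\E H^+\le(1-\nu)\Big(f(x)+\tfrac\beta2\norm{x-z^+}^2\Big)+\nu f(z^+).
\]
By Young's inequality, $(1-\nu)\norm{x-z^+}^2\le\norm{x-z}^2+\frac1\nu\norm{z^+-z}^2$. By strong convexity,
\[
\frac\beta{2\nu}\norm{z^+-z}^2=\frac{\nu\alpha}2\norm{z-x^*}^2\le\nu Z .
\]
Hence $\E H^+\le H-\nu C_t+2\nu Z$, and so $\E V^+\le V-\nu C_t$.

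Now consider the replacement of $\ell$, and let $e=x-z$. Then $e^+_\ell=0$, and $\norm{e_i^+}^2\le(1-\frac1n)\norm{e_i}^2+\frac1n\norm{e_\ell}^2$ for $i\neq\ell$. Thus $\norm{e^+}\le\norm e$. Applying Proposition~\ref{prop:rep} to $x$ and to $z$ gives $\E V^+\le V+3\sqrt\kappa\,\theta$. Since $V\ge0$, summing over time bounds the worst-case regret by $3\rho\sqrt\kappa\,\theta/\nu\le18\rho n\beta m\sqrt\kappa\,\tau$.
\end{proof}

\section{Lower bounds on the dynamical regret}

\subsection{A family of quadratic costs}\label{sec:family}

We construct costs for which the concentration allowed by Lemma~\ref{lem:peak} occurs for many resources at once. Fix integers $1\le J\le k\le K$ and a number $\mu\in[\alpha,\beta/2]$, and put
\begin{equation}\label{eq:param}
\gamma=\frac{2\beta}5,\qquad h=\frac{\beta K}{25J\mu},\qquad q=\frac k{Jh}.
\end{equation}
Our choices will always satisfy $q\le1$. A \emph{block} consists of $K^2$ \emph{common} resources and a set $\mathcal N$ of $k$ \emph{niche} resources. Each agent independently draws a \emph{type} $B\subseteq\mathcal N$. With probability $q$ it is a \emph{specialist}, and $B$ is a uniformly random subset of size $J$. Otherwise $B=\emptyset$. We say that the agent \emph{uses} the resources in $B$, so each niche resource is used with probability $1/h$. For the holdings $y$ of one agent in the block, let
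\[
a(y)=\frac1K\sum_{r\text{ common}}y_r,\qquad b_B(y)=\frac1J\sum_{r\in B}y_r ,
\]
and define the cost
\begin{equation}\label{eq:cost}
f_B(y)=\frac\mu2\norm y^2+\frac\gamma2\Big(a(y)-\frac{b_B(y)}2\Big)^2+\frac\gamma2\sum_{r\in B}\big(y_r-b_B(y)\big)^2 .
\end{equation}
A specialist can thus offset the cost of its common resources by holding its niche resources in equal amounts.

The Hessian of $f_B$ is $\mu I+\gamma\psi\psi^\top+\gamma P$, where $\psi$ is the gradient of $a-b_B/2$ and $P$ is an orthogonal projector with $P\psi=0$. Since $\norm\psi^2\le5/4$, its eigenvalues lie in $[\mu,\mu+\beta/2]\subseteq[\alpha,\beta]$. A resource that belongs to no block is given the cost $\frac\alpha2y_r^2$. Assumption~\ref{ass:cost} then holds.

\begin{lemma}\label{lem:marginal}
Let $\omega=\gamma/(\mu+\gamma)$ and $\bar b\in[0,K]$. Suppose that $y_r=b\ge0$ for all $r\in B$, with $b=0$ if $B=\emptyset$, and that all common entries of $y$ equal the positive number
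\begin{equation}\label{eq:common}
1+\frac\omega{2K}(b-\bar b).
\end{equation}
Then the partial derivatives of $f_B$ at $y$ in the common resources depend neither on $B$ nor on $b$, and
\[
\partial_rf_B(y)\le\tfrac54\mu(b-2h)\qquad(r\in B).
\]
\end{lemma}

\begin{proof}
Here $a=K+\frac\omega2(b-\bar b)$. Each common partial derivative equals $\frac1K((\mu+\gamma)a-\gamma b/2)=\mu+\gamma-\gamma\bar b/(2K)$. Next, $a-b/2\ge K/2-(1-\omega)b/2$. Using $\gamma(1-\omega)\le\mu$ and $\gamma K=10J\mu h$, we get for $r\in B$
\[
\partial_rf_B(y)=\mu b-\frac\gamma{2J}\Big(a-\frac b2\Big)\le\mu b-\frac52\mu h+\frac{\mu b}4 ,
\]
as claimed.
\end{proof}

\subsection{Dependence on the numbers of agents and resources}

An agent cannot take more than its partner holds, and a random partner holds about one unit of each resource. The following lemma makes this precise.

\begin{lemma}\label{lem:collect}
Consider i.i.d.\ costs and any pairwise algorithm. Fix a label $i$ and a time $t$, and let $Y$ be the number of meetings that the current agent $i$ has had. Let the $\sigma$-field $\mathcal G$ record the cost of this agent and, for each event up to time $t$, whether it is a meeting and whether it involves label $i$. Then
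\[
\E[x^t_{i,r}\mid\mathcal G]\le1+Y\quad\text{for all }r.
\]
Moreover, $\E Y\le2/\rho$, and $\Prob(Y<s)\ge\frac13\min\{1,\rho s\}$ for every integer $s\ge1$.
\end{lemma}

\begin{proof}
Given $\mathcal G$ and the past, the partner in a meeting of $i$ is uniform among the other agents. So is the leaving agent in a replacement that does not involve $i$. In both cases, that agent holds on average $(n-x_{i,r})/(n-1)$ of resource $r$.

The quantity $\zeta=\E[x_{i,r}-1\mid\mathcal G]$ is zero when the agent enters. By \eqref{eq:rule}, a replacement of another agent turns it into $\frac{n-2}{n-1}\zeta$. A meeting of $i$ turns it into at most $\frac{n-2}{n-1}\zeta+1$, since $x_i^+\le x_i+x_j$. Other events leave it unchanged. This proves the first claim.

The events that involve label $i$ are meetings independently with probability $2p/(2p+1-p)$. Hence $\Prob(Y\ge s)\le(1+\rho/2)^{-s}$. Summing over $s\ge1$ gives $\E Y\le2/\rho$. Bernoulli's inequality gives $\Prob(Y<s)\ge\rho s/(2+\rho s)\ge\frac13\min\{1,\rho s\}$.
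\end{proof}

\begin{theorem}\label{thm:lower}
In the setting of Section~\ref{sec:model}, there is a distribution of i.i.d.\ quadratic costs, not depending on $\rho$, such that every pairwise algorithm satisfies, for all $T\ge1$,
\[
\E\Reg\ge c\,n\beta m\min\{1,\rho\tau\}\,T\qquad\text{and}\qquad\E\Ben\le\frac{c'}{\rho\tau}\,\E\Pot .
\]
\end{theorem}

\begin{proof}
\emph{Regret for $\tau\ge600$.} Take $J=1$ and
\[
h=6\Big\lfloor\frac\tau{600}\Big\rfloor,\qquad K=\min\Big\{\big\lfloor\sqrt{m/2}\big\rfloor,\frac{25h}2\Big\},\qquad k=\min\{K,h\},\qquad\mu=\frac{\beta K}{25h}.
\]
This agrees with \eqref{eq:param}. We have $\tau/200\le h\le\tau/100$, $q\le1$, $k\ge2K/25$ and $\mu\le\beta/2$. Both terms in the definition of $K$ are at least $25h/\kappa$, because $\lfloor\sqrt{m/2}\rfloor\ge\sqrt m/4$ and $\kappa\ge2$. Hence $\mu\ge\alpha$. Form $\lfloor m/(2K^2)\rfloor\ge m/(4K^2)$ disjoint blocks, and give each agent the same type in all of them. Problem \eqref{eq:RA} splits over the blocks, so we consider one block.

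We first locate the optimum. Put $b_j=b_{B_j}(x_j^*)$ and $\bar b=\frac1n\sum_jb_j$, so that $\bar b\le k\le K$. The common entries \eqref{eq:common} with $b=b_j$ are feasible and equalize the marginal costs. They are therefore the common entries of $x^*$, and Lemma~\ref{lem:marginal} applies to each $x_j^*$.

Let $B_i=\{r\}$, and let $N_r$ be the number of agents of this type. By uniqueness, they all have the same optimal state. If $x^*_{i,r}<2h$, their marginal cost for $r$ is negative. Every other agent has the marginal cost $\mu x^*_{j,r}\ge0$, so it then holds none of $r$. Consequently
\[
x^*_{i,r}\ge\min\Big\{2h,\frac n{N_r}\Big\}\ge\Big(\frac1{2h}+\frac{N_r}n\Big)^{-1}.
\]
The other current types are i.i.d.\ and independent of $\mathcal G$, so $\E[N_r\mid\mathcal G]\le1+n/h$. Since $h\le n$, Jensen's inequality gives $\E[x^*_{i,r}\mid\mathcal G]\ge h/3$.

If also $Y<h/6$, then $\E[x^t_{i,r}\mid\mathcal G]\le h/6$ by Lemma~\ref{lem:collect}, and so $\E[(x^t_{i,r}-x^*_{i,r})^2\mid\mathcal G]\ge h^2/36$. The type is independent of $Y$. By $\mu$-strong convexity, the block contributes to $\E C_t$ at least
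\[
\frac\mu2\cdot nq\cdot\frac{h^2}{36}\cdot\frac13\min\Big\{1,\frac{\rho h}6\Big\}.
\]
Since $\mu qh^2=\beta Kk/25\ge2\beta K^2/625$, summing over the blocks proves the regret bound.

\emph{Regret for $\tau<600$.} Take $f_i(y)=\frac\beta{2\sigma_i}\norm y^2$ with $\sigma_i$ uniform on $\{1,2\}$. Then $x^*_{i,r}=n\sigma_i/\sum_j\sigma_j$. If $\sigma_i=2$ and $Y=0$, Jensen's inequality gives $\E[x^*_{i,r}\mid\mathcal G]\ge4n/(3n+1)\ge8/7$, whereas $\E[x^t_{i,r}\mid\mathcal G]\le1$. Hence $\E C_t\ge\frac\beta4\cdot\frac{nm}2\cdot\frac1{49}\cdot\frac13\min\{1,\rho\}$, which suffices.

\emph{Benefit.} Never trading is a pairwise algorithm whose regret is $\Pot$, and $\E\Pot$ does not depend on $\rho$. The regret bound with $\rho=1$ thus gives $\E\Pot\ge cn\beta mT$. For any $\lambda\in\R^m$, convexity and feasibility give
\[
f^t(x^s)-f^t(x^t)\le\sum_i\ip{\lambda-\nabla f_i(\one)}{x_i^t-\one}.
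\]
In the first case take $\lambda=\nabla f_\emptyset(\one)$. Then $\lambda-\nabla f_i(\one)$ vanishes for a non-specialist. For a specialist it is nonnegative, and its entries sum to at most $\gamma K$ in each block. By Lemma~\ref{lem:collect}, the expected benefit per step is at most
\[
\frac m{2K^2}\cdot nq\gamma K\cdot\frac2\rho\le\frac{n\beta m}{\rho h}\le\frac{200\,n\beta m}{\rho\tau}.
\]
In the second case, $\lambda=\beta\one$ gives in the same way the bound $n\beta m/\rho\le600\,n\beta m/(\rho\tau)$.
\end{proof}

Theorems~\ref{thm:RCD} and \ref{thm:lower}, together with $\min\{n,\sqrt m\}\le\tau\le\kappa\min\{n,\sqrt m\}$, give the order of the regret for fixed $\kappa$.

\begin{cor}\label{cor:fixed}
For all $n,m\ge2$, $\kappa\ge2$ and $\rho>0$,
\[
c\,n\beta m\min\{1,\rho n,\rho\sqrt m\}\ \le\ \Ropt\ \le\ \Rrcd\ \le\ 3\kappa^2\,n\beta m\min\{1,\rho n,\rho\sqrt m\}.
\]
\end{cor}

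Theorem~\ref{thm:lower} also shows that, at any fixed replacement rate, the share of the potential benefit that can be guaranteed tends to zero as $n$ and $m$ grow. This holds already for $\kappa=2$.

\begin{remark}
The growth as $m^{3/2}$ needs both the coupling and the sign constraints. Without coupling, \eqref{eq:source} applies to each resource. Suppose instead that the costs are defined on $\R^m$ and that negative holdings are allowed. Unclipped RCD then contracts the expected gap by $1-1/(\kappa(n-1))$ per meeting \cite{Necoara}. Using $\E\norm{x_\ell-\one}^2\le2f(x)/(\alpha n)$ in the proof of Proposition~\ref{prop:rep} gives $\E f^+(x^+)\le f(x)+\beta m$ for $n\ge\kappa/2$. The summation in Theorem~\ref{thm:RCD} then bounds the regret per step by $\rho n\beta\kappa m$.
\end{remark}

\subsection{Dependence on the condition number}

For small $\rho$, Theorems~\ref{thm:RCD} and \ref{thm:guided} exceed Theorem~\ref{thm:lower} by the factors $\kappa$ and $\sqrt\kappa$. Both factors have a cause. Near the optimum, a new specialist can obtain a niche resource only from the few agents that use it. Projected RCD transfers little at each of these rare meetings. Another algorithm could transfer more, but if $J\ge2$ the specialist then pays for unbalanced holdings until it finds its other resources.

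In this subsection $\kappa\ge100$, and we use one block with
\begin{equation}\label{eq:param2}
K=k=\big\lfloor\sqrt{m/2}\big\rfloor,\qquad1\le J\le k,\qquad\mu=\alpha,\qquad\text{so that}\qquad h=\frac{\kappa k}{25J}\ge4,\quad q=\frac{25}\kappa .
\end{equation}
Note that $m\le8k^2$. We let $f_B$ include the costs of the resources outside the block. The notation $o(n)$ refers to $n\to\infty$ with the other parameters fixed, and it is uniform in time and in the algorithm. We first bound the regret from below by a sum of local losses.

\begin{lemma}\label{lem:loss}
For the instance \eqref{eq:param2}, let
\[
\Lambda_B(y)=\alpha h\sum_{r\in\mathcal N\setminus B}y_r+\frac\alpha2\sum_{r\in B}(y_r-h)^2+\frac\gamma2\sum_{r\in B}\big(y_r-b_B(y)\big)^2 .
\]
Then $\E C_t\ge\E\sum_i\Lambda_{B_i}(x_i^t)-o(n)$.
\end{lemma}

\begin{proof}
Define $\bar y_B\in\R^m_{\ge0}$ as follows. Its entries are $h$ on $B$, zero on $\mathcal N\setminus B$, and one outside the block. Its common entries are given by \eqref{eq:common} with $\bar b=qh\le K$. For a random type, $\E\bar y_B=\one$.

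By Lemma~\ref{lem:marginal} and symmetry, there is a single $\lambda\in\R^m$ that agrees with $\nabla f_B(\bar y_B)$ outside $\mathcal N\setminus B$ for every type $B$, and its niche entries are at most $-\alpha h$. On $\mathcal N\setminus B$ the gradient $\nabla f_B(\bar y_B)$ vanishes. Since $f_B$ is a quadratic form, for $y\ge0$,
\begin{align*}
L_B(y)&:=f_B(y)-f_B(\bar y_B)-\ip\lambda{y-\bar y_B}\\
&\phantom{:}=\sum_{r\in\mathcal N\setminus B}|\lambda_r|\,y_r+f_B(y-\bar y_B)\ \ge\ \Lambda_B(y)\ \ge\ 0 .
\end{align*}
On $S_n$, the functions $\sum_iL_{B_i}(x_i)$ and $f^t(x)$ differ by a constant. Hence
\[
C_t=\sum_iL_{B_i}(x_i^t)-D_n,\qquad D_n:=\min_{x\in S_n}\sum_iL_{B_i}(x_i).
\]
The law of $D_n$ depends neither on $t$ nor on the algorithm, and $0\le D_n/n\le\max_BL_B(\one)$. By the law of large numbers, $\frac1n\sum_j\bar y_{B_j}\to\one$ in probability. When this average is positive, dividing each $\bar y_{B_i}$ by it entrywise gives a point of $S_n$. There are finitely many types and $L_B(\bar y_B)=0$, so this point shows that $D_n/n\to0$ in probability. Bounded convergence gives $\E D_n=o(n)$.
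\end{proof}

\begin{theorem}\label{thm:kappa}
Let $\kappa\ge100$, and consider the instance \eqref{eq:param2} in one of two cases:
\begin{itemize}
\item[(a)] the algorithm is projected RCD, $J=1$ and $A=\kappa$;
\item[(b)] the algorithm is any pairwise algorithm, and $A=\min\big\{\sqrt\kappa,\binom{k-1}{J-1}\big\}$.
\end{itemize}
If $\rho A^2\kappa\sqrt m\le1$, then there is $n_0=n_0(\kappa,m,\rho)$ such that, for all $n\ge n_0$,
\[
\liminf_{T\to\infty}\frac{\E\Reg}T\ \ge\ \frac c{J^3}\,A\,\rho n\beta\kappa m^{3/2}.
\]
\end{theorem}

\begin{proof}
The hypothesis implies $\rho\le1$ and $\rho Ah\le\rho A^2h\le1$. Let $\varepsilon=10^{-8}$ and $W=\lfloor\varepsilon Ahn\rfloor$. Divide time into epochs of $2W$ steps, where a step consists of a state and the event that follows it. Choose one of the first $Q$ epochs uniformly at random, with $Q$ large. All expectations below include this choice.

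Call \emph{members} the specialists that arrive during the first $W$ events of the epoch. Their expected number is $g=(1-p)qW$, which is of order $n$. Let $X$ be the expected sum of $\sum_i\Lambda_{B_i}(x_i^t)$ over the epoch, where $i$ ranges over all agents. We claim that, for large $n$,
\begin{equation}\label{eq:claim}
X\ge\tfrac1{16}\,\alpha h^2Wg .
\end{equation}
In proving this we may assume that
\begin{equation}\label{eq:small}
X\le\alpha h^2Wg .
\end{equation}

\emph{Step 1: reduction to the progress of the members.} For a member $i$, let $u_i=\min\{h,\min_{r\in B_i}x_{i,r}\}$. It equals $1$ on arrival. The \emph{progress} of $i$ is the sum of the positive increments of $u_i$ while $i$ is present during the epoch. Let $\Gamma$ be the expected total progress of the members.

A member leaves during the epoch with probability at most $2W\rho/n\le2\varepsilon$. If it stays and its progress is at most $h/4$, then $u_i\le h/2$ throughout. Its loss is then at least $\alpha h^2/8$ in each of the last $W$ steps. The expected number of members with progress above $h/4$ is at most $4\Gamma/h$. Therefore
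\[
X\ge\frac{\alpha h^2W}8\Big((1-2\varepsilon)g-\frac{4\Gamma}h\Big),
\]
and \eqref{eq:claim} follows once we show $\Gamma\le gh/10$. Below, $r(i)$ denotes a resource of $B_i$ of which $i$ holds the least just before the event.

\emph{Step 2: replacements and atypical steps.} The replacement of $\ell$ raises $u_i$ by at most $x_{\ell,r(i)}/n$, which has mean $1/n$. Replacements thus contribute at most $2Wg\rho/n\le\varepsilon gh$ to $\Gamma$.

Call a step \emph{typical} if, before its event,
\begin{itemize}
\item each niche resource is used by at most $2n/h$ agents and by at most $2\rho W/h$ members;
\item each nonempty type is shared by at most $2n/\big(h\binom{k-1}{J-1}\big)$ agents.
\end{itemize}
Each count is dominated by a binomial variable whose mean is at most half of the stated bound, and the bounds are of order $n$. By Chebyshev's inequality, a step is atypical with probability $o(1)$. One meeting produces progress at most $2h$, so meetings at atypical steps contribute $o(n)$.

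\emph{Step 3: resources taken from agents that do not use them.} Suppose that a member $i$ meets an agent $j$ with $B_j\ne B_i$. Put $\Delta_i=\max_{r\in B_i}x_{i,r}-x_{i,r(i)}$. Then
\begin{equation}\label{eq:incr}
u_i^+-u_i\le\sum_{r\in B_i\setminus B_j}x_{j,r}+\begin{cases}\Delta_i&\text{if }r(i)\in B_j,\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, $u_i^+\le\min\{h,x_{i,r}+x_{j,r}\}$ for each $r\in B_i$. We take $r=r(i)$ if $r(i)\notin B_j$, and any $r\in B_i\setminus B_j$ otherwise.

At each step a given pair meets with probability at most $4/n^2$. By the first term of $\Lambda$ and \eqref{eq:small}, the sum in \eqref{eq:incr} contributes, over typical steps, at most
\[
\frac4{n^2}\cdot\frac{2\rho W}h\cdot\frac X{\alpha h}\le8\rho\Big(\frac Wn\Big)^2g\le8\varepsilon^2gh\le\varepsilon gh .
\]
It remains to bound, at typical steps, the term $\Delta_i$ and the meetings with $B_j=B_i$.

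\emph{Step 4 in case (a).} Here $\Delta_i=0$. The expected number of typical steps at which a member meets an agent of its own type is at most
\[
2Wg\cdot\frac4{n^2}\cdot\frac{2n}h\le16\varepsilon\kappa g .
\]
At such a meeting at most one of the two agents progresses, and by at most $\norm v$, where $v$ is the transfer \eqref{eq:RCD}. By \eqref{eq:descent} and Proposition~\ref{prop:rep}, the expected sum of $\beta\norm v^2$ over all meetings of the first $Q$ epochs is at most $n\beta m/2+2WQ(1-p)\theta$. For large $Q$, the expected sum of $\norm v^2$ over the chosen epoch is therefore at most
\[
4W(1-p)m=\frac{4gm}q\le\frac{32gk^2}q=\frac{800\,gh^2}\kappa .
\]
By the Cauchy--Schwarz inequality, these meetings contribute at most $\sqrt{12800\,\varepsilon}\,gh\le gh/50$.

\emph{Step 4 in case (b).} A meeting with $B_j=B_i$ raises $u_i$ by at most $h$. Since $A\le\binom{k-1}{J-1}$, such meetings contribute at most
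\[
2Wg\cdot\frac4{n^2}\cdot\frac{2n}{hA}\cdot h\le16\varepsilon gh .
\]
The last term of $\Lambda$ gives $\Lambda_{B_i}(x_i)\ge\gamma\Delta_i^2/4=\beta\Delta_i^2/10$. By the Cauchy--Schwarz inequality and \eqref{eq:small}, the expected sum of $\Delta_i$ over members and steps is at most
\[
\sqrt{2Wg}\,\sqrt{10X/\beta}\le Wgh\sqrt{20/\kappa}.
\]
At a typical step, at most $2n/h$ agents use $r(i)$. Since $A\le\sqrt\kappa$, the term $\Delta_i$ contributes at most
\[
\frac4{n^2}\cdot\frac{2n}h\cdot Wgh\sqrt{20/\kappa}\le36\varepsilon gh .
\]

\emph{Step 5: conclusion.} In both cases $\Gamma\le gh/40+o(n)$. This is at most $gh/10$ for large $n$, which proves \eqref{eq:claim}. We now let $Q\to\infty$ and use Lemma~\ref{lem:loss} and $C_t\ge0$ to obtain
\[
\liminf_{T\to\infty}\frac{\E\Reg}T\ge\frac{\alpha h^2g}{32}-o(n).
\]
For large $n$ we have $g\ge\varepsilon\rho Ahnq/4$. The result follows from $\alpha h^3q=\beta\kappa k^3/(625J^3)$ and $k^2\ge m/8$.
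\end{proof}

\begin{cor}\label{cor:kappa}
Let $m\ge2$, $\kappa\ge2$ and $\rho\le\kappa^{-3}m^{-1/2}$, and let $n$ be sufficiently large in terms of $\kappa$, $m$ and $\rho$. Then
\[
\Rrcd=\Theta\big(\rho n\beta\,\kappa^2m^{3/2}\big)
\]
with absolute constants. If moreover $m\ge\kappa^\delta$ for some $\delta>0$, then
\[
\Ropt=\Theta\big(\rho n\beta\,(\kappa m)^{3/2}\big)
\]
with constants that depend only on $\delta$.
\end{cor}

\begin{proof}
Take $n\ge\kappa\sqrt m$, so that $\tau=\kappa\sqrt m$ and $\rho\tau\le1$. The upper bounds are Theorems~\ref{thm:RCD} and \ref{thm:guided}. If $\kappa<100$, Theorem~\ref{thm:lower} gives both lower bounds. Assume $\kappa\ge100$. The lower bound on $\Rrcd$ is then Theorem~\ref{thm:kappa}(a).

For $\Ropt$, let $J=1+\lceil1/\delta\rceil$. If $k<J$, then $m$, and hence $\kappa$, is bounded in terms of $\delta$, so Theorem~\ref{thm:lower} again suffices. If $k\ge J$, then
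\[
\binom{k-1}{J-1}\ge\Big(\frac kJ\Big)^{J-1}\ge\Big(\frac m{8J^2}\Big)^{(J-1)/2}\ge(8J^2)^{-(J-1)/2}\sqrt\kappa ,
\]
and Theorem~\ref{thm:kappa}(b) gives the claim.
\end{proof}

Thus two resources already change the dependence of RCD on $\kappa$ from the linear one in \eqref{eq:source} to a quadratic one. Where both parts of Corollary~\ref{cor:kappa} apply, the best pairwise algorithm improves on projected RCD by a factor of order exactly $\sqrt\kappa$.

\section{Conclusion}

We studied the model of \cite{source} with several resources. For fixed $\kappa\ge2$, projected RCD is optimal up to a constant factor for all $n,m\ge2$ and all replacement rates. Its worst-case regret is nevertheless superlinear in $m$ when replacements are rare and $m\le n^2$, because nonnegative holdings limit what a newcomer can collect in one meeting. For rare replacements and large $n$, the exponent of $\kappa$ is $2$ for projected RCD, and it is $3/2$ for the best pairwise algorithm when $m\ge\kappa^\delta$.

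Three questions remain open. For a bounded number of resources, our bounds only place the optimal exponent of $\kappa$ between $1$ and $3/2$. We have not determined the dependence on $\kappa$ for small $n$ or for intermediate replacement rates. Finally, guided RCD uses the current optimum, and we do not know whether its guarantee can be achieved with local information alone.

\end{document}
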